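# A computational dichotomy for vectors of Poisson–Dirichlet processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lévy copulas turn σ-stable completely random measures into vectors of dependent priors of Poisson–Dirichlet type. We determine when their partition probabilities can be computed efficiently as the number of samples grows. We consider copulas generated by independent and identically distributed positive scores, with fixed and computable parameters. If the logarithm of the score has a log-concave density, partition and predictive probabilities can be approximated to any relative accuracy in randomized polynomial time. This covers the Lévy–Clayton family. Conversely, suppose that this density is positive, smooth and regular in the tails, but not log-concave. Then, unless NP = RP, there is $\beta>0$ such that no randomized polynomial-time algorithm approximates the partition probabilities of all data sets of size $n$, even within a factor $\exp(n^\beta)$.

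*AMS subject classifications:* 62F15, 62H05, 60G57, 68Q17

*Keywords:* Bayesian nonparametric statistics; Compound random measures; Computational complexity; Lévy copula; Log-concavity; Partial exchangeability

## 1. Introduction

Discrete random probability measures owe much of their success as priors to the fact that one can compute with them. The two-parameter Poisson–Dirichlet process PD(σ, θ) is the standard illustration; see [13]. A sample of size $n$ from it splits into $k$ specified groups of sizes $n_1,\dots,n_k$ with probability

$$\frac{\prod_{i=1}^{k-1}(\theta+i\sigma)}{(\theta+1)_{n-1}}\prod_{j=1}^k(1-\sigma)_{n_j-1}.$$

Ratios of these expressions give all predictive probabilities.

Data from $d$ related populations call for a vector of dependent priors, and [7] gives an account of the many available constructions. Leisen and Lijoi [12] proposed to link σ-stable completely random measures (CRMs) by a Lévy copula [10], to tilt their law by a power of the total masses, and to normalize. For two samples and the Lévy–Clayton copula with parameter $\lambda=1/\sigma$, they reduced the partition probability to an integral of hypergeometric functions. They left other values of λ for future work. Zhu and Leisen [16] extended the special case to $d$ samples. Griffin and Leisen [9] embedded it in the class of compound random measures, in which shared jumps are multiplied by random scores, and devised Markov chain samplers. The posterior of a general normalized vector of CRMs is described in [5].

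These descriptions involve a latent vector with one coordinate per sample. Even when its density is explicit up to a constant, direct quadrature has a cost exponential in $d$. Closed forms therefore do not settle which dependence structures allow efficient inference.

The present paper answers this question for copulas generated by independent copies of a score $W$. Let $f$ be the density of $\log W$. When $f$ is log-concave, partition and predictive probabilities can be approximated in polynomial time for any number of samples. When $f$ is not log-concave, and satisfies the smoothness and tail condition of Section 2, even a very rough approximation is impossible in the worst case, unless NP = RP. Among such regular scores, tractability is thus equivalent to log-concavity. In particular, the restriction $\lambda=1/\sigma$ is unnecessary. On the other hand, an arbitrarily small contamination of the score underlying [12] can make inference intractable.

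We know of no published polynomial running-time bound or hardness theorem for these vectors. For one sample and a normalized generalized gamma prior, log-concavity of the logarithm of the latent variable is used in [6]. Our positive result combines a multivariate form of this observation with the theorems of Prékopa [14] and of Applegate and Kannan [2]. For hierarchical priors, sharp changes in the running time of a perfect sampler were seen in the simulations of [3]. Hardness results for latent Dirichlet allocation are given in [15]. There the allocation of observations to components is hidden, whereas here the partition is observed.

Most of the work lies in the negative result. We relate partition probabilities to the fitting of a two-way table under the loss $-\log f$. This is a rank-one approximation problem, of a kind known to be hard for particular losses [8]. We prove hardness for every regular non-convex loss. The idea of creating interactions at the second order of a perturbation expansion is borrowed from the gadgets of [11].

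Section 2 defines the priors and Section 3 describes their partition structure. Section 4 deals with log-concave scores and Section 5 states the converse, which is proved in the two appendices.

## 2. A multivariate PD process

Fix $\sigma\in(0,1)$, $\theta\ge0$ and a non-atomic probability measure α on a Polish space $\mathbb X$. Let $W>0$ satisfy $\mathbb EW^\sigma<\infty$, and let $Z=\log W$ have density $f$. Put $c_\sigma=\sigma/\{\Gamma(1-\sigma)\mathbb EW^\sigma\}$. Take a Poisson process $(J_l,X_l^*)$ with intensity $c_\sigma u^{-1-\sigma}\mathrm du\,\alpha(\mathrm dx)$ and independent copies $W_{i,l}$ of $W$, and define

$$\tilde\mu_i=\sum_{l\ge1}J_lW_{i,l}\,\delta_{X_l^*},\qquad i=1,\dots,d .$$

Each $\tilde\mu_i$ is a σ-stable CRM. The joint Laplace exponent satisfies

$$\psi(\boldsymbol s)=\frac{\mathbb E(\sum_i s_iW_i)^\sigma}{\mathbb EW^\sigma},\qquad \max_i s_i^\sigma\le\psi(\boldsymbol s)\le\sum_i s_i^\sigma, \tag{1}$$

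and the Lévy copula is

$$C(t_1,\dots,t_d)=\frac{\mathbb E\min_i t_iW_i^\sigma}{\mathbb EW^\sigma}. \tag{2}$$

Let $T_i=\tilde\mu_i(\mathbb X)$. We change the law of $(\tilde\mu_1,\dots,\tilde\mu_d)$ by the density $\mathcal N_d^{-1}\prod_iT_i^{-\theta}$, where $\mathcal N_d=\mathbb E\prod_iT_i^{-\theta}$, and set $\tilde p_i=\tilde\mu_i/T_i$. The inequalities of Jensen and Hölder give

$$\mathrm e^{-d\theta\,\mathbb E\log T_1}\le\mathcal N_d\le\mathbb ET_1^{-d\theta}=\frac{\Gamma(1+d\theta/\sigma)}{\Gamma(1+d\theta)}. \tag{3}$$

For $\theta=0$, each $\tilde p_i$ is a PD(σ, 0) process. For $\theta>0$, this is the change of measure used in [12, Theorem 1], except that the product of marginal constants displayed there has to be replaced by $\mathcal N_d^{-1}$. We neither claim nor use that the marginals are then exactly PD(σ, θ).

Given $(\tilde p_1,\dots,\tilde p_d)$, draw $n_i\ge1$ independent observations from each $\tilde p_i$, and let $n=\sum_in_i$. Suppose there are $k$ distinct values, the $j$th of which occurs $m_{i,j}$ times in sample $i$. We write $\Pi(\boldsymbol m)$ for the probability of a specified partition with frequency table $\boldsymbol m=(m_{i,j})$, and $\boldsymbol m_j$ for the $j$th column. The predictive probabilities are the ratios $\Pi(\boldsymbol m^+)/\Pi(\boldsymbol m)$, where $\boldsymbol m^+$ records one more observation.

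The prior parameters σ, θ and $f$ are fixed. The input is the data set, whose size $n$ bounds both $d$ and $k$. An *approximation scheme* is a randomized algorithm that runs in time polynomial in $n$ and $1/\delta$ and, with probability at least $3/4$, has relative error at most δ. We assume the following throughout.

**(C)** The numbers σ and θ are rational. The density $f$ and its distribution function can be evaluated at a rational $u$, with error $2^{-b}$, in time polynomial in $b$, $|u|$ and the length of $u$.

The negative result needs a further condition. We call $f$ *regular* if it is positive and of class $C^3$, and $V=-\log f$ satisfies

$$\liminf_{|u|\to\infty}|V'(u)|>0,\qquad \lim_{u\to\pm\infty}\frac{V''(u)}{V'(u)}=\pm\kappa_\pm \tag{4}$$

for some $\kappa_+,\kappa_-\in[0,\infty)$. Power and log-normal tails of $W$ give the limit zero, and tails of Weibull type give a non-zero limit. The gamma, Weibull, log-normal, log-logistic and generalized inverse Gaussian laws are regular, as are their finite mixtures.

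Below, $c$ and $C$ are positive constants that do not depend on the input and may change from line to line.

## 3. Partition structure

Let $\chi_q(u)=\exp(qu-\mathrm e^u)$. For a non-zero vector $\boldsymbol q$ of non-negative integers with sum $|\boldsymbol q|$, define

$$\gamma_{\boldsymbol q}(x)=c_\sigma\int_{\mathbb R}\mathrm e^{-\sigma r}\prod_{i=1}^d\mathbb E\chi_{q_i}(x_i+r+Z)\,\mathrm dr=c_\sigma\Gamma(|\boldsymbol q|-\sigma)\,\mathbb E\Theta_{\boldsymbol q}(x+\boldsymbol Z). \tag{5}$$

Here $\boldsymbol Z$ consists of $d$ independent copies of $Z$, and $\Theta_{\boldsymbol q}(v)=\mathrm e^{\boldsymbol q\cdot v}(\sum_i\mathrm e^{v_i})^{\sigma-|\boldsymbol q|}$. We identify $\mathbb R^{d-1}$ with $\{y\in\mathbb R^d:y_d=0\}$, and $\|\cdot\|$ denotes the maximum norm. The first lemma is the formula of [12, 16] in logarithmic coordinates.

**Lemma 1.** *With $K=k+d\theta/\sigma$, one has*

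$$\Pi(\boldsymbol m)=\frac{\Gamma(K)}{\sigma\mathcal N_d\prod_i\Gamma(\theta+n_i)}\int_{\mathbb R^{d-1}}\mathrm e^{\Lambda(y)}\mathrm dy, \tag{6}$$

*where $\Lambda(y)=\theta\sum_iy_i-K\log\psi(\mathrm e^y)+\sum_j\log\gamma_{\boldsymbol m_j}(y)$.*

**Proof.** Write $\Gamma(\theta+n_i)T_i^{-\theta-n_i}=\int\exp\{(\theta+n_i)x_i-\mathrm e^{x_i}T_i\}\mathrm dx_i$, and apply the Mecke formula to the sum over $k$ distinct atoms. This gives

$$\mathcal N_d\,\Pi(\boldsymbol m)\prod_i\Gamma(\theta+n_i)=\int_{\mathbb R^d}\mathrm e^{\theta\sum_ix_i-\psi(\mathrm e^x)}\prod_j\gamma_{\boldsymbol m_j}(x)\,\mathrm dx .$$

Adding $t$ to all the $x_i$ multiplies $\psi(\mathrm e^x)$ and each $\gamma_{\boldsymbol q}(x)$ by $\mathrm e^{\sigma t}$. Integration over $t$ yields (6). □

The vector $\mathrm e^x$ is the latent vector in the posterior representation of [12, Theorem 5]. Its log-ratios $y_i=x_i-x_d$ have posterior density proportional to $\mathrm e^\Lambda$, and $\psi(\mathrm e^x)$ is an independent gamma variable with shape $K$.

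**Lemma 2.** *Suppose that $(1+\mathrm e^{\sigma u})f(u)\le C\mathrm e^{-c|u|}$. Then Λ is Lipschitz with constant $Cn$, and*

$$\Lambda(0)\ge-Cn\log(2n),\qquad\Lambda(y)\le\log n!-\sigma\|y\| . \tag{7}$$

*For $\|y\|\le\varrho$, the value $\Lambda(y)$ can be computed within δ in time polynomial in $n$, ϱ and $1/\delta$.*

**Proof.** The function $\log\Theta_{\boldsymbol q}$ is Lipschitz with constant $2|\boldsymbol q|$, and hence so is $\log\gamma_{\boldsymbol q}$. Likewise, $\log\psi(\mathrm e^y)$ has constant σ. By (1), $\mathbb E\log\sum_iW_i\le C\log(2d)$, so Jensen's inequality in (5) gives the lower bound in (7).

If $q_i\ge1$, then $\Theta_{\boldsymbol q}(v)\le\mathrm e^{\sigma v_i}$. Therefore

$$\gamma_{\boldsymbol q}(y)/\psi(\mathrm e^y)\le|\boldsymbol q|!\exp\{-\sigma(\max_ly_l-y_i)\}.$$

Some column of $\boldsymbol m$ has a positive entry in the row where $y_i$ is smallest. Moreover, (1) gives

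$$\theta\sum_iy_i-(d\theta/\sigma)\log\psi(\mathrm e^y)\le-\theta\|y\|. \tag{8}$$

The upper bound in (7) follows.

To evaluate (5), round each $Z_i$ down to a multiple of $h$. This changes $\log\gamma_{\boldsymbol q}$ by at most $2nh$. Then discard the event $\|\boldsymbol Z\|>T$. This changes $\mathbb E\Theta_{\boldsymbol q}$ by at most $Cd^2\mathrm e^{\sigma\varrho-cT}$, whereas $\mathbb E\Theta_{\boldsymbol q}\ge\exp\{-Cn(\varrho+\log 2n)\}$. Polynomial values of $1/h$ and $T$ therefore suffice.

The first expression in (5) is now a one-dimensional integral of a product of $d$ finite sums. For each retained value of $\boldsymbol Z$, the integrand is proportional to a translate of $\exp\{(|\boldsymbol q|-\sigma)r-\mathrm e^r\}$ by a polynomially bounded amount. A single Riemann sum with polynomially many nodes thus has the required relative accuracy for all these values at once.

The same argument, with the function $\mathrm e^{-\sigma r}\{1-\exp(-\mathrm e^r)\}$, applies to

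$$\psi(\mathrm e^y)=c_\sigma\int\mathrm e^{-\sigma r}\Big\{1-\prod_i\mathbb E\chi_0(y_i+r+Z)\Big\}\mathrm dr.$$

Its case $d=1$ gives $c_\sigma$. Polynomially many binary digits are enough throughout. □

For bounded $d$, Lemma 2 allows the integral in (6) to be computed by quadrature in polynomial time. The shape of $f$ matters only when $d$ grows.

## 4. Log-concave scores and the Lévy–Clayton copula

We use the following result of [2]. Let $F$ be a Lipschitz function on $[-\varrho,\varrho]^p$ that differs from a concave function by at most 1. Given evaluations of $F$, a randomized algorithm approximates $\int\mathrm e^F$ with relative error δ and probability at least $3/4$. One can also sample within total variation distance δ of the density proportional to $\mathrm e^F$. Both tasks take time polynomial in $p$, ϱ, $1/\delta$ and the Lipschitz constant.

**Theorem 3.** *Assume (C) and let $f$ be log-concave. Then Λ is concave for every data set. The partition probabilities and the predictive probabilities admit approximation schemes. The posterior of $y$ can be sampled within total variation distance δ in time polynomial in $n$ and $1/\delta$.*

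**Proof.** The function $\mathrm e^{-\sigma r}\prod_i\chi_{q_i}(x_i+r+z_i)f(z_i)$ is jointly log-concave in $(x,r,z)$. Marginals of log-concave functions are log-concave [14], so $\gamma_{\boldsymbol q}$ is log-concave. By (1), $\psi(\mathrm e^y)$ is a mixture of log-convex functions and is therefore log-convex. Hence Λ is concave.

Both $f$ and $\mathrm e^{\sigma u}f(u)$ are integrable and log-concave, so they decay exponentially and Lemma 2 applies. By (7) and the Lipschitz bound, a cube of radius $\varrho=C\{n\log(2n)+\log(1/\delta)\}$ carries all but a fraction δ of the integral in (6).

Consider the values of Λ, computed within δ, on a grid of mesh $\delta/(Cn)$. Interpolate them linearly on the standard triangulation of the grid. The resulting function is within $2\delta$ of Λ and has Lipschitz constant at most $Cnd$. Each evaluation of it requires only $d$ grid values. The result of [2] now provides the integral and the sampler.

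If $\theta=0$, then $\mathcal N_d=1$. If $\theta>0$, the calculation in Lemma 1 with no observations expresses $\mathcal N_d$ through the same integral with $k=0$. The argument then applies with (8) in place of the upper bound in (7). Finally, each predictive probability is a ratio of two values of Π. □

**Corollary 4.** *For rational $\sigma\in(0,1)$, $\theta\ge0$ and $\lambda>0$, the conclusions of Theorem 3 hold for the Lévy–Clayton copula $C(\boldsymbol t)=(\sum_it_i^{-\lambda})^{-1/\lambda}$.*

**Proof.** Take $\mathbb P(W>w)=\exp(-w^{\lambda\sigma})$. Then $\min_it_iW_i^\sigma$ is distributed as $(\sum_it_i^{-\lambda})^{-1/\lambda}W^\sigma$, so (2) is the stated copula. The density $f(u)=\lambda\sigma\exp(\lambda\sigma u-\mathrm e^{\lambda\sigma u})$ is log-concave and satisfies (C). □

The case $\lambda=1/\sigma$ of [12, 16] corresponds to exponential scores. Theorem 3 also covers gamma and log-normal scores with rational parameters.

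## 5. A characterization of tractable vectors

We can now state the main result.

**Theorem 5.** *Assume (C), let $f$ be regular and not log-concave, and suppose that $\mathrm{NP}\ne\mathrm{RP}$. Then there is $\beta>0$ such that no randomized polynomial-time algorithm approximates $\Pi(\boldsymbol m)$ within a factor $\exp(n^\beta)$, with probability at least $3/4$, for every $\boldsymbol m$. The predictive probabilities admit no approximation scheme.*

**Corollary 6.** *Assume (C) and $\mathrm{NP}\ne\mathrm{RP}$. For a regular $f$, the following are equivalent:*

1. *the partition probabilities admit an approximation scheme;*
2. *the predictive probabilities admit an approximation scheme;*
3. *$f$ is log-concave.*

The proof of Theorem 5 has two parts. Appendix A shows that, for large frequencies, $\log\Pi$ determines the minimum of $\sum_{i,j}V(A_{i,j}+x_i+r_j)$ over row and column effects, for a matrix $A$ of our choice. Appendix B encodes the maximum cut of a graph in this minimum. The difficulty is that every row interacts with every column, while $V$ may be only slightly non-convex on a short interval.

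**Example 1.** Let $\log W$ be a mixture of two normal laws with unit variance, means $a_1$ and $a_2$, and positive weights, all parameters being rational. Then $V''(u)=1-(a_1-a_2)^2q(u)\{1-q(u)\}$, where $q(u)$ is the conditional probability of the first component. Assuming NP ≠ RP, approximation schemes exist exactly when $|a_1-a_2|\le2$. The threshold does not depend on the weights, on σ or on θ.

**Example 2.** Contaminate the exponential score of [12], so that $W$ has density $(1-w)\mathrm e^{-x}+w\rho\mathrm e^{-\rho x}$ with rational $w\in(0,1)$ and $\rho>1$. Evaluation at the point where the two summands are equal shows that $V''$ takes a negative value whenever

$$(\rho-1)\log\{w\rho/(1-w)\}>2(\rho+1).$$

Thus, however small $w$ is, Theorem 5 applies for large ρ.

Theorem 5 is a worst-case statement and makes no claim about data generated from the prior. It also leaves open those scores that are neither regular nor log-concave, such as discrete ones.

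## Appendix A. Technical results

In both appendices $f$ is regular and not log-concave. Here we write $f=f_0\mathrm e^{-V}$, with the constant $f_0$ chosen so that $\min V=1$. Integrating the bounds implied by (4) gives

$$V(u)\ge c|u|,\qquad|V'(u)|\le CV(u),\qquad V(u+t)\le\mathrm e^{C|t|}V(u). \tag{A.1}$$

For a matrix $A$, let $H_A(x,r)=\sum_{i,j}V(A_{i,j}+x_i+r_j)$. This function is unchanged when a constant is added to all the $x_i$ and subtracted from all the $r_j$. We call this operation *recentring*.

**Lemma 7.** *Fix an integer $C_0$. Let $A$ be a $d\times k$ matrix with $D/2\le d,k\le D$, $|A_{i,j}|\le C_0\log D$ and $H_A(0,0)\le C_0D^2$. Let $m_{i,j}$ be an integer within 1 of $D^{C_0+6}\mathrm e^{A_{i,j}}$, and put*

$$\Xi=-\log\Pi(\boldsymbol m)+\sum_{i,j}\log\Gamma(m_{i,j})-\sum_i\log\Gamma(\theta+n_i)+dk\log f_0 .$$

*Then, for large $D$ and all $\|x\|,\|r\|\le C_0$,*

$$\min H_A-CD\log D\le\Xi\le H_A(x,r)+CD\log D .$$

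**Proof.** If $G$ is gamma distributed with shape $m$, then $\mathbb E\chi_m(u+Z)=\Gamma(m)\mathbb Ef(\log G-u)$. Take independent $G_{i,j}$ with shapes $m_{i,j}$, and set $\zeta_{i,j}=\log G_{i,j}-(C_0+6)\log D-A_{i,j}$. Insert this in (5) and (6), translate each $r_j$ by $(C_0+6)\log D$, and reverse the signs of $y$ and $r$. In view of (3),

$$\mathrm e^{-\Xi}=\mathrm e^{O(D\log D)}\,\mathbb E\int\mathrm e^{\phi(y,r)-H_{A+\zeta}(y,r)}\mathrm dy\,\mathrm dr,$$

where $\phi=-\theta\sum_iy_i-K\log\psi(\mathrm e^{-y})+\sigma\sum_jr_j$. The Chernoff bound shows that the event $\mathcal G=\{\max|\zeta_{i,j}|\le1/D\}$ fails with probability at most $\mathrm e^{-cD^4}$. Moreover, $\mathbb E\mathrm e^{|\zeta_{i,j}|}\le C$.

Let $\Sigma=\sum_{i,j}|y_i+r_j|$. Since $\log\psi(\mathrm e^{-y})\ge-\sigma d^{-1}\sum_iy_i$, we have $\phi\le2\Sigma/D$. By (A.1), $\Sigma\le CH_{A+\zeta}+\sum|A_{i,j}+\zeta_{i,j}|$. Retaining only the last row and the first column in Σ gives $\int\mathrm e^{-\Sigma/D}\le(2D)^{2D}$. The inner integral is therefore at most

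$$\exp\Big\{-(1-C/D)\min H_{A+\zeta}+CD\log D+\frac3D\sum|\zeta_{i,j}|\Big\}.$$

On $\mathcal G$, (A.1) gives $\min H_{A+\zeta}\ge\mathrm e^{-C/D}\min H_A$, and we know that $\min H_A\le C_0D^2$. By the Cauchy–Schwarz inequality, the complement of $\mathcal G$ contributes at most $\mathrm e^{-cD^4}$. This proves the lower bound on Ξ.

For the upper bound, recentre so that $x_d=0$. Restrict the expectation to $\mathcal G$ and the integral to a cube of side $1/D$ around $(x,r)$. There $\phi\ge-CD\log D$ and $H_{A+\zeta}\le H_A(x,r)+CD$, by (A.1). □

**Lemma 8.** *Let $S$ and $Q$ be $C^2$ functions on a compact interval, with $Q'>0$. For almost every η, the function $S+\eta Q$ has a unique minimizer and no degenerate critical point.*

**Proof.** The concave function $\eta\mapsto\min(S+\eta Q)$ is differentiable almost everywhere. At a point of differentiability all minimizers have the same value of $Q$, so they coincide. A degenerate critical point exists only if η is a critical value of $-S'/Q'$. These values form a null set by Sard's theorem. □

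Apply the lemma to $S=V$ on an interval containing all minimizers of $V$ in its interior, with $Q=V(a+\cdot)$ and $a$ large and rational. For a suitable small η, the function

$$V_0=\{V+\eta V(a+\cdot)\}/(1+\eta)$$

is non-convex and has a unique minimizer, at which $V_0''>0$. These properties persist under small changes of η, so we take η rational. The function $V_0$ still satisfies (4).

A *weighted table of resolution $P$* is a function

$$\mathcal H(x,r)=\sum_{i,j}\omega_i\omega_j'V_0(A_{i,j}+x_i+r_j)$$

with rational entries $A_{i,j}$ and weights that are positive multiples of $1/P$. We require $\sum\omega_i$ and $\sum\omega'_j$ to lie in $[1,2]$.

**Proposition 9.** *Consider weighted tables with $|A_{i,j}|\le C\log P$ and $\mathcal H(0,0)\le C$, which have a minimizer of norm at most $C$. There is $\beta>0$ with the following property. In randomized time polynomial in $P$, one can construct a data set such that, with probability tending to one, any approximation of $\Pi(\boldsymbol m)$ within a factor $\exp(n^\beta)$ yields $\min\mathcal H$ within $O(1/P)$, up to an additive term depending only on the two total weights.*

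**Proof.** Let $R=P^{12}$ and $D=2R$. Make $R\omega_i$ copies of row $i$ and $R\omega_j'$ copies of column $j$. Add $a$ to each entry independently with probability $\eta/(1+\eta)$, and call the resulting matrix $A'$. Then $H_{A'}(0,0)\le CD^2$. By (A.1), $H_{A'}$ has a minimizer of norm at most $CD^2$.

Let a hat indicate that $V$ is replaced by $\min(V,T)$, where $T=C'P^2$. This function is Lipschitz with constant $CT$. Apply Hoeffding's inequality on a net of $\mathrm e^{O(D\log D)}$ points. With probability tending to one,

$$|\hat H_{A'}-\mathbb E\hat H_{A'}|\le TD^{7/4}$$

throughout the cube of radius $CD^2$.

In minimizing $\mathbb E\hat H_{A'}$, one may give equal values to all copies of a row, and then to all copies of a column. Hence its minimum is $R^2\min\hat{\mathcal H}$. If $C'$ is large, every point at which the truncation is active has $\hat{\mathcal H}>\mathcal H(0,0)$. Thus $\min\hat{\mathcal H}=\min\mathcal H$, and the truncation is inactive at a minimizer of $\mathcal H$.

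It follows that $\min H_{A'}$, and the value of $H_{A'}$ at the copied minimizer of $\mathcal H$, both equal $R^2\min\mathcal H+O(TD^{7/4})$. Lemma 7 gives $\Xi/R^2=\min\mathcal H+O(1/P)$. Since $n\le D^C$, we have $n^\beta\le D$ for small β. The gamma factors in Ξ are explicit, and $dk/R^2$ is the product of the total weights. □

## Appendix B. Proof of Theorem 5

Let $G$ be a graph with $N$ vertices, $e(G)$ edges and maximum degree three. Let $\operatorname{cut}(G)$ be the size of its maximum cut. There is $\delta_0>0$ such that estimating $\operatorname{cut}(G)$ within $\delta_0N$ is NP-hard [1, 4].

For each fixed $\delta>0$, we shall construct in randomized polynomial time a weighted table $\mathcal H_G$ of resolution $P=N^{30}$ to which Proposition 9 applies. With $\epsilon=N^{-8}$, it will satisfy

$$\big|\min\mathcal H_G-\mathcal C+\epsilon^2\Delta\operatorname{cut}(G)\big|\le\epsilon^2\Delta\,\delta N \tag{B.1}$$

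with probability tending to one. Here $\Delta>0$ is a constant. The number $\mathcal C$ and the total weights depend on $G$ only through $N$ and $e(G)$.

Translating the argument of $V_0$ does not change $\min\mathcal H$. Subtracting a constant from $V_0$ changes only $\mathcal C$. Reflecting $V_0$ amounts to changing the signs of entries and variables. From now on we write $V$ for a version of $V_0$ normalized so that

$$V(0)=0,\qquad b:=V''(0)>0,\qquad V(u)\ge c\min(u^2,|u|),\qquad V''(u_1)<0$$

for some $u_1>0$. The constants $\kappa_\pm$ refer to this function, and (A.1) holds for $1+V$. The minimizer of $V_0$ can be located with any polynomially small error by grid search, so the new $V$ can be evaluated to the accuracy needed below.

### B.1. A second-order expansion

Our tables have $P$ *heavy* rows and $P$ heavy columns of weight $1/P$, with variables $y_i$ and $z_i$. The entries between them are zero. There are also $O(N)$ *light* lines, which are rows or columns of weight ε with variables $s_l$. The light lines are grouped into identical *cells* of bounded size, and $s^v$ denotes the variables of cell $v$.

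Each light line $l$ carries a random variable $\xi_l$ with values in a fixed finite set of rationals. We draw $P$ independent copies of the family $(\xi_l)$. The $i$th copy of $\xi_l$ is the entry where $l$ crosses the $i$th heavy line. Entries between different cells are bounded. Entries within a cell are $O(\log N)$ and satisfy $\epsilon V(A_{l,l'})\le C$.

Define the energy of a cell by

$$\mathcal E(s^v)=\sum_{l\in v}\mathbb EV(\xi_l+s_l)+\epsilon\sum_{\text{row }l,\ \text{column }l'\text{ in }v}V(A_{l,l'}+s_l+s_{l'}).$$

Let $\mathcal K(s)$ be the sum of $V(A_{l,l'}+s_l+s_{l'})$ over entries between different cells. Finally, set

$$F_1=\sum_{\text{light columns}}V'(\xi_l+s_l),\qquad F_2=\sum_{\text{light rows}}V'(\xi_l+s_l).$$

**Lemma 10.** *Such a table has a minimizer of bounded norm. For every sufficiently large constant $B$, with probability tending to one,*

$$\min\mathcal H=\min_{\|s\|\le B}\Big\{\epsilon\sum_v\mathcal E(s^v)+\epsilon^2\Big[\mathcal K(s)-\frac{\mathbb EF_1^2+\operatorname{var}F_2}{2b}\Big]\Big\}+O(\epsilon^2/N). \tag{B.2}$$

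**Proof.** Write $\langle\cdot\rangle$ for averages over heavy lines. All terms of $\mathcal H$ are non-negative, and at a minimizer $\mathcal H\le\mathcal H(0,0)\le C\epsilon N$.

Choose a heavy column whose average of $V(y+z)$ is at most $C\epsilon N$, and recentre so that its variable is zero. The lower bound on $V$ gives $\langle|y|\rangle+\langle|z|\rangle\le C\sqrt{\epsilon N}$. In particular, most heavy variables lie in $[-1,1]$. The bound on $\mathcal H$ and (A.1) then give $V(s_l)\le CN$ for each light line.

Choose a heavy row $i_0$ with $\langle V(y_{i_0}+z)\rangle\le C\epsilon N$, so that $|y_{i_0}|\le1$. Replacing any $y_i$ by $y_{i_0}$ cannot decrease $\mathcal H$. Hence $\langle V(y_i+z)\rangle\le C\epsilon N^2$ for every $i$. The same argument applies to columns, so $\|y\|+\|z\|\le CN\sqrt\epsilon$. Recentre again to have $\langle z\rangle=0$.

Setting the variables of one cell to zero would make the terms involving that cell at most $C\epsilon+C\epsilon^2N^2$ in total. By optimality, $\|s\|$ is therefore bounded.

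In this range, Taylor's formula shows that $\mathcal H$ differs from its value at $y=z=0$ by

$$\frac b2\{1+O(N\sqrt\epsilon)\}\{\langle y^2\rangle+\langle z^2\rangle\}+\epsilon\langle F_1y\rangle+\epsilon\langle F_2z\rangle .$$

Complete the square for a lower bound. For an upper bound, take $y=-\epsilon F_1/b$ and $z=-\epsilon(F_2-\langle F_2\rangle)/b$. Since $F_1$ and $F_2$ are $O(N)$, the error is $O(\epsilon^{5/2}N^3)=O(\epsilon^2/N)$.

This proves (B.2) with empirical averages. With probability tending to one, the empirical laws of all pairs $(\xi_l,\xi_{l'})$ are within $P^{-1/3}$ of the true laws. Replacing averages by expectations then costs $O(\epsilon NP^{-1/3})=O(\epsilon^2/N)$. □

The last step also allows the family $(\xi_l)$ to be simulated with total variation error $1/P$. The square bracket in (B.2) is $O(N^2)$. Hence every minimizer of the right-hand side satisfies

$$\mathcal E(s^v)-\min\mathcal E\le C\epsilon N^2\quad\text{for all }v. \tag{B.3}$$

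### B.2. The case $\kappa_-=0$

Here only light columns are used, and the graph is encoded in the covariances of the $\xi_l$.

*A mixture with two minimizers.* Let $V'\ne0$ outside $(-B_0,B_0)$. Choose a rational $a<-B_0-u_1$ so negative that

$$V(a+u_1)>\max_{[-B_0,B_0]}V,\qquad V''(u_1)+\Big|V'(u_1)\frac{V''(a+u_1)}{V'(a+u_1)}\Big|<0 .$$

For $w\in[0,1]$, put $U_w(r)=(1-w)V(r)+wV(a+r)$. All its minimizers lie in $[-B_0,B_0-a]$. The minimizer of $U_0$ lies to the left of $u_1$, and that of $U_1$ to the right.

The second inequality shows that $U_w''(u_1)<0$ whenever $U_w'(u_1)=0$. By compactness, all minimizers stay a fixed distance from $u_1$. If $r<u_1<r'$ both minimize $U_w$, the first inequality gives $V(a+r)>V(a+r')$. Then $V(r)<V(r')$, and so

$$\partial_wU_w(r)>\partial_wU_w(r'). \tag{B.4}$$

Since $V'$ is not periodic, its rational translates separate points. By compactness, finitely many translates $V'(a'+\cdot)$, $a'\in\mathcal A$, separate all pairs of points that lie near these minimizers on opposite sides of $u_1$. Add $\eta\sum_{a'\in\mathcal A}V(a'+r)$ to $U_w$, with $\eta>0$ rational and small enough to preserve the properties above.

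The set of $w$ with a minimizer to the left of $u_1$ is closed and non-empty, as is the set with a minimizer to the right. They cover $[0,1]$, so they share a point $w^*\in(0,1)$. By (B.4), the concave function $\min_rU_w(r)$ has a corner at $w^*$. After subtraction of a suitable rational multiple of $w$, it decreases at least linearly on both sides of $w^*$. Grid search therefore finds $w^*$ with any polynomially small error.

Normalizing $U_{w^*}$, we obtain a finitely supported law π and a function $U(r)=\int V(\xi+r)\pi(\mathrm d\xi)$. Let $\mathcal R$ be its compact set of minimizers. For $r\in\mathcal R$, the functions $\varphi_r=V'(\cdot+r)$ have mean zero under π. By the choice of $\mathcal A$, they do not all coincide on the support of π.

*The cell.* A cell consists of $p$ light columns. Its variables $\xi_1,\dots,\xi_p$ are a uniform random permutation of the π-quantiles at levels $(\vartheta+l-1)/p$, $l=1,\dots,p$, with ϑ uniform on $(0,1)$. They are exchangeable with marginal π. The number of occurrences of each value differs from its mean by at most one.

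Put $\Phi_s=\sum_l\varphi_{s_l}(\xi_l)$. If $s\in\mathcal R^p$ and all the $\varphi_{s_l}$ coincide on the support of π, then $|\Phi_s|\le C$, uniformly in $p$. On the other hand, take $r,r'\in\mathcal R$ with $\int(\varphi_r-\varphi_{r'})^2\mathrm d\pi>0$. Choosing the $s_l$ independently and uniformly from $\{r,r'\}$ shows that

$$q_*:=\max_{s\in\mathcal R^p}\operatorname{var}\Phi_s\ge\frac p4\int(\varphi_r-\varphi_{r'})^2\mathrm d\pi .$$

Fix $p$ large. After a permutation, a maximizer $s^*$ then has $\varphi:=\varphi_{s_1^*}-\varphi_{s_2^*}$ non-constant on the support of π.

Let $\tau=\varphi(\xi_1)-\varphi(\xi_2)$ and $t(s)=\mathbb E\,\tau\Phi_s$. Exchanging $s_1$ and $s_2$ preserves $\operatorname{var}\Phi_s$ and reverses the sign of $t(s)$. Thus $2t(s^*)=\mathbb E\tau^2>0$. We replace φ by a rational approximation that keeps $t(s^*)>0$. Let $t_*>0$ be the largest value of $|t(s)|$ among maximizers of the variance.

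*The graph.* Use one cell for each vertex. Split the edges greedily into five matchings and select one uniformly. For each selected edge $vv'$, give the variables of its two cells the density $1-\gamma\tau^v\tau^{v'}$ with respect to the product law, where $\gamma>0$ is small and rational. Given the matching, different selected edges and unmatched cells are independent. The law of each cell is preserved because $\mathbb E\tau=0$. Hence

$$\operatorname{var}F_1=\sum_v\operatorname{var}\Phi_{s^v}-\frac{2\gamma}5\sum_{\text{edges }vv'}t(s^v)t(s^{v'}). \tag{B.5}$$

In (B.2), both $\mathcal K$ and $F_2$ vanish. By (B.3), each $s_l$ is within $o(1)$ of $\mathcal R$ and satisfies $|U'(s_l)|\le CN\sqrt\epsilon$. Thus $\mathbb EF_1=o(1)$, and moving all the $s_l$ into $\mathcal R$ changes (B.5) by $o(N)$. It remains to maximize (B.5) over $s^v\in\mathcal R^p$.

Fix $\delta'>0$. By compactness, states with $|t(s)|\ge(1+\delta')t_*$ have variance bounded away from $q_*$. For small γ they cannot occur at the maximum, since a cell meets at most three edges. The edge sum is affine in each $t(s^v)$, so

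$$-\sum_{\text{edges }vv'} t(s^v)t(s^{v'})\le(1+\delta')^2t_*^2\{2\operatorname{cut}(G)-e(G)\}.$$

The value $t_*^2\{2\operatorname{cut}(G)-e(G)\}$ is attained by states of variance $q_*$. Taking δ′ small proves (B.1), with $\Delta=2\gamma t_*^2/(5b)$.

### B.3. The case $\kappa_->0$

A single light column may now always have a unique minimizer. We use the steep left tail of $V$ to tie light rows to light columns. Write $\kappa=\kappa_-$. Choose $h>0$ such that $V''<0$ on $[u_1-2h,u_1+2h]$ and $V''>0$ on $[-2h,2h]$.

*An even function with two close minimizers.* We claim that, for suitable $u_0$ and $\omega>0$,

$$S(t)=V(u_0+t)+V(u_0-t)+2\omega\cosh\kappa t$$

has exactly two minimizers $\pm t_*$, with $0<t_*<h$ and $S''(t_*)>0$.

By (4), the negative part of $V''$ grows subexponentially. For $\eta>0$, let $u_0$ maximize $-V''(u)\mathrm e^{-\eta|u|}$, and put $M=-V''(u_0)>0$. Then $V''(u_0\pm t)\ge-M\mathrm e^{\eta|t|}$. With $\omega\kappa^2=(1-\eta)M$, we obtain $S''(0)<0$ and

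$$S'(t)\ge2M\{(1-\eta)\kappa^{-1}\sinh\kappa t-t\mathrm e^{\eta t}\},\qquad t\ge0.$$

For small η, the right-hand side is positive for all $t\ge h/2$. The minimizers therefore lie in $0<|t|<h/2$. By Lemma 8, a small change of ω makes the positive minimizer unique and non-degenerate. We may then take $u_0$ rational.

*The cell.* A cell has $p$ rows with variables $x_l$ and $p$ columns with variables $r_l$. If $\kappa_+=0$, take $p=1$ and

$$L=\kappa^{-1}\mathrm e^{-\kappa(x_1+r_1)}+x_1+r_1 .$$

If $\kappa_+>0$, take $p=2$ and

$$L=\kappa^{-1}\sum_l\mathrm e^{-\kappa(x_l+r_l)}+\kappa_+^{-1}\sum_{l\ne l'}\mathrm e^{\kappa_+(x_l+r_{l'})}.$$

In both cases, the inequality $\mathrm e^u\ge1+u$ shows that $L$ is minimal exactly on the line $x_l=t$, $r_l=-t$. At every point, the kernel of its Hessian is the direction of this line. Consider

$$\mathcal E_0=\sum_l\{U(x_l)+U(r_l)\}+\Omega L,\qquad U(u)=V(u_0+u)+\omega\mathrm e^{-\kappa u}.$$

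On the line, $\mathcal E_0$ equals $pS(t)$ plus a constant. As $\Omega\to\infty$, its minimizers approach the two points with $t=\pm t_*$. For large Ω, its Hessian is positive definite on fixed neighbourhoods of these points. Fix such an Ω. By the symmetry $x\leftrightarrow r$, there are exactly two minimizers, both non-degenerate.

This conclusion persists under symmetric perturbations that are small in $C^2$ on compact sets, provided the perturbed functions are uniformly coercive. We use it to express $\mathcal E_0$ through translates of $V$. Condition (4) gives the following limits, in $C^2$ on compact sets.

- As $a\to-\infty$, $V(a+u)/V(a)\to\mathrm e^{-\kappa u}$. The ratio is non-negative, and eventually at least $\mathrm e^{\kappa|u|/2}$ for all $u\le0$.
- If $\kappa_+>0$, then $V(a+u)/V(a)\to\mathrm e^{\kappa_+u}$ as $a\to\infty$.
- If $\kappa_+=0$, then $\{V(a+u)-V(a)\}/V'(a)\to u$ as $a\to\infty$. For large $a$, this ratio is non-negative for $u\ge0$ and at least $-C\mathrm e^{\kappa|u|/4}$ for $u\le0$, with $C$ independent of $a$.

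For the last bound, use $|V'(a+u)|\le CV'(a)\mathrm e^{\kappa|u|/4}$ when $a+u\ge0$, and $V(a+u)\ge V(0)$ otherwise.

Replace the exponential in $U$ by the first ratio. If $\kappa_+=0$, move the linear part of $\Omega L$ into the one-variable terms and replace it by the third ratio. The bounds above give uniform coercivity, so sufficiently large fixed rational shifts will do. Round the coefficients to rationals, drop additive constants and rescale. The one-variable term becomes $\mathbb EV(\xi+u)$, where ξ takes at most three values.

Each remaining term is $c'\mathrm e^{-\kappa(x_l+r_l)}$ or $c'\mathrm e^{\kappa_+(x_l+r_{l'})}$, with $c'>0$. It is the limit of the non-negative function $\epsilon V(A_{l,l'}+x_l+r_{l'})$, provided $A_{l,l'}$ lies in the appropriate tail and $\epsilon V(A_{l,l'})\to c'$. Such entries are $O(\log N)$, can be found by bisection, and can be chosen symmetric in $l,l'$.

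For large $N$, the cell energy $\mathcal E$ therefore has exactly two minimizers, $(x^*,r^*)$ and $(r^*,x^*)$. They converge as $N\to\infty$. They and their limits satisfy $-h<r_l^*<0<x_l^*<h$. On bounded sets, $\mathcal E-\min\mathcal E$ is at least a constant times the squared distance from these two points.

*The graph.* Use $2N$ cells, of which the first $N$ represent the vertices. Let all the $\xi_l$ be independent copies of ξ. All entries between two cells equal $a_1$ if the cells represent adjacent vertices, and $a_0$ otherwise.

By (B.3), each cell is within $CN\sqrt\epsilon$ of one of its two minimizers. Moving the cells there changes the square bracket in (B.2) by $O(N^3\sqrt\epsilon)=O(1/N)$.

The sum $\operatorname{var}F_1+\operatorname{var}F_2$ does not depend on which minimizers are chosen, by independence and symmetry. Stationarity of $\mathcal E$ in the direction $(x+t,r-t)$ gives

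$$\sum_l\mathbb EV'(\xi+x_l^*)=\sum_l\mathbb EV'(\xi+r_l^*),$$

so $\mathbb EF_1$ does not depend on the choice either. Only $\mathcal K$ remains.

Two cells with common entry $a$ make the same contribution to $\mathcal K$ in the two configurations where their states agree. When their states differ, the contribution is smaller by

$$J(a)=-\sum_{l,l'}\int_{r_l^*}^{x_l^*}\int_{r_{l'}^*}^{x_{l'}^*}V''(a+t+t')\,\mathrm dt'\,\mathrm dt .$$

In the limit $N\to\infty$, we have $J(u_1)>0>J(0)$. By continuity, we can fix rationals $a_0,a_1$ for which $0<J(a_0)<J(a_1)$ in the limit.

Minimizing $\mathcal K$ now amounts to choosing a division of the cells into two classes. Each separated pair earns $J(a_0)$, and each separated edge of $G$ earns an additional $J(a_1)-J(a_0)$. Using the $N$ extra cells, any cut of $G$ extends to a division into equal halves. The two contributions can therefore be maximized simultaneously. This proves (B.1), with $\Delta=\lim\{J(a_1)-J(a_0)\}$.

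### B.4. Conclusion

We may assume that $N$ is even and large. Take $\delta<\delta_0/4$. Let $G_0$ be a bipartite graph of maximum degree three with $N$ vertices and $e(G)$ edges, so that $\operatorname{cut}(G_0)=e(G)$.

Suppose that Π can be approximated within the factor $\exp(n^\beta)$ of Proposition 9. Repeating the algorithm and taking medians makes its failure probability small. Apply the proposition to $\mathcal H_G$ and $\mathcal H_{G_0}$, and subtract. The additive terms cancel and $1/P=o(\epsilon^2)$, so (B.1) yields $\operatorname{cut}(G)$ within $\delta_0N$ with probability at least $2/3$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.

Finally, all frequencies in the two data sets are positive. Each can therefore be reached, one observation at a time, from the table $\boldsymbol 1_d$ consisting of a single column of ones. Thus $\Pi(\boldsymbol m)/\Pi(\boldsymbol 1_d)$ is a product of at most $n$ predictive probabilities. An approximation scheme for these would give the product within a constant factor. The two data sets have the same $d$, so $\Pi(\boldsymbol 1_d)$ cancels and the same conclusion follows. □

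## References

[1] P. Alimonti, V. Kann, Some APX-completeness results for cubic graphs, Theoret. Comput. Sci. 237 (2000) 123–134.

[2] D. Applegate, R. Kannan, Sampling and integration of near log-concave functions, in: Proceedings of the 23rd ACM Symposium on Theory of Computing, 1991, pp. 156–163.

[3] S. Bacallado, S. Favaro, S. Power, L. Trippa, Perfect sampling of the posterior in the hierarchical Pitman–Yor process, Bayesian Anal. 17 (2022) 685–709.

[4] P. Berman, M. Karpinski, On some tighter inapproximability results, in: Automata, Languages and Programming, Lecture Notes in Computer Science, vol. 1644, Springer, 1999, pp. 200–209.

[5] M. Catalano, C. Del Sole, Hierarchical random measures without tables, arXiv:2505.02653, 2025.

[6] S. Favaro, Y.W. Teh, MCMC for normalized random measure mixture models, Statist. Sci. 28 (2013) 335–359.

[7] B. Franzolini, A. Lijoi, I. Prünster, G. Rebaudo, Multivariate species sampling models, arXiv:2503.24004, 2025.

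[8] N. Gillis, F. Glineur, Low-rank matrix approximation with weights or missing data is NP-hard, SIAM J. Matrix Anal. Appl. 32 (2011) 1149–1165.

[9] J.E. Griffin, F. Leisen, Compound random measures and their use in Bayesian non-parametrics, J. R. Stat. Soc. Ser. B 79 (2017) 525–545.

[10] J. Kallsen, P. Tankov, Characterization of dependence of multidimensional Lévy processes using Lévy copulas, J. Multivariate Anal. 97 (2006) 1551–1572.

[11] J. Kempe, A. Kitaev, O. Regev, The complexity of the local Hamiltonian problem, SIAM J. Comput. 35 (2006) 1070–1097.

[12] F. Leisen, A. Lijoi, Vectors of two-parameter Poisson–Dirichlet processes, J. Multivariate Anal. 102 (2011) 482–495.

[13] J. Pitman, M. Yor, The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator, Ann. Probab. 25 (1997) 855–900.

[14] A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973) 335–343.

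[15] D. Sontag, D.M. Roy, Complexity of inference in latent Dirichlet allocation, in: Advances in Neural Information Processing Systems, vol. 24, 2011.

[16] W. Zhu, F. Leisen, A multivariate extension of a vector of two-parameter Poisson–Dirichlet processes, J. Nonparametr. Stat. 27 (2015) 89–105.
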